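# Sharp uniqueness classes for stochastic shortest path problems with monotone associative criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite stochastic shortest path problems whose costs are accumulated by a monotone associative operation having its unit as least element. The operation need not be continuous or commutative, and no policy is assumed to reach the target or to have bounded cost. We determine exactly when the optimal value function is finite. When it is finite, we consider the locally bounded solutions of the optimality equation that dominate the cost already paid and satisfy a boundary condition wherever the process can stay forever. Such a solution is unique if and only if some policy has bounded cost. Otherwise there is a critical growth rate: the optimal value function is the only solution of smaller order, and a continuum of solutions grow at exactly this rate. We also find the sharp growth condition for value iteration and, for irreducible nonlattice models, all nondecreasing solutions.

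**Keywords:** stochastic shortest path; associative criterion; optimality equation; uniqueness class; value iteration; ordered semigroup

## 1. Introduction

In a stochastic shortest path problem a controller moves through the nodes $1,\dots,K$ of a graph towards the target $K$, choosing at each step the joint law of the next node and of the cost paid. Under an associative criterion the costs $Y_1,Y_2,\dots$ are combined by an associative operation $\circ$, and the expectation of $Y_1\circ Y_2\circ\cdots$ is minimized.

The additive case was developed by Eaton and Zadeh [9] and by Bertsekas and Tsitsiklis [5], and the multiplicative case by Patek [16] and Bertsekas [4]. For a general operation the accumulated cost $\lambda$ must be carried as a second state variable. This invariant imbedding was used by Iwamoto and Fujita [11] and Maruyama [14], and for nonlinear utilities by Bäuerle and Rieder [1]. Liu and Koenig [13] gave sufficient conditions for optimal expected utilities to be finite.

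Ohtsubo [15] applied the imbedding to stochastic shortest paths with associative criteria. His main result [15, Theorem 3.2] assumes that every stationary policy reaches the target almost surely and that some policy has almost surely bounded cost. It asserts that value iteration converges, that the optimality equation has a unique solution, and that a left continuous stationary policy is optimal. The boundedness assumption is restrictive. It fails for a single node that is left with probability $1/2$ at additive cost $1$ per step.

The imbedded problem also belongs to the theory of nonnegative costs on infinite state spaces, where the optimal cost $J^*$ is the least nonnegative solution of the optimality equation (Strauch [18]). Yu and Bertsekas [20] proved uniqueness among functions bounded by a multiple of $J^*$. Bertsekas [3] characterized the optimal cost over proper policies as the unique solution among its majorants whose expectations tend to zero along every proper policy. He also exhibited further solutions and noted that describing all solutions is an open question. Jelito and Stettner [12] found multiple solutions in risk-sensitive stopping. The uniqueness conditions in [3, 20] are sufficient ones, and they do not locate the growth rate at which uniqueness is lost.

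In this paper we locate that rate for every finite model with a monotone associative operation whose unit is its least element, using neither of Ohtsubo's two assumptions. We attach to the model an additive weight $\phi(\lambda)$, an exponent $\theta\in[0,\infty]$ and, when $0<\theta<\infty$, an integer $d\ge1$. Theorem 3.1 gives an exact test for finiteness of the optimal value. When that value is finite, the following hold in the class $\mathcal F$ of Section 2.

- Ohtsubo's boundedness assumption is equivalent to $\theta=\infty$, and it is necessary as well as sufficient for uniqueness.
- If $\theta<\infty$, uniqueness holds at order $o(e^{\theta\phi})$ and fails, in every such model, at order $O(e^{\theta\phi})$.
- If $\theta<\infty$, value iteration tolerates initial errors of order $o(\phi^{1-d}e^{\theta\phi})$ and fails, in every such model, for some error of order $O(\phi^{1-d}e^{\theta\phi})$.
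- In irreducible nonlattice models the nondecreasing solutions form a one-parameter family.

The exponent $\theta$ is set by the policy with the lightest tail, which need not be optimal. Even for addition, the admissible growth can therefore be exponentially larger than in [3, 20] (Example 5.1).

Monotonicity of $\circ$ and local boundedness of solutions are used in the proofs of [15] without being assumed there. We assume them explicitly and show that neither can be omitted. We do not assert left continuity of an optimal policy, because it can fail (Example 5.3).

Several of our tools have earlier sources. The weight comes from the Hölder–Alimov construction for ordered semigroups [10]. Lemma 3.5 is a first-passage analogue of the growth optimality theorems of Rothblum and Whittle [17] and Zijm [21], and it selects a policy in the manner of Blackwell [6]. For uncontrolled reducible models, Beare and Toda [2] related tails to the order of a pole. The proof of Theorem 3.4 adapts the maximum argument of Choquet and Deny [7].

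Section 2 sets up the model and Section 3 proves the results above. Section 4 treats policy iteration, and Section 5 contains examples.

## 2. Notations and formulation

Let $B\subset\mathbb R$ and $\circ:B\times B\to B$. We assume throughout that

(i) $\circ$ is associative and has a unit $y_0$, which is the least element of $B$;

(ii) $x\circ y\le x'\circ y'$ whenever $x\le x'$ and $y\le y'$.

All seven families in [15, Example 2.1] satisfy these conditions. After translating $B$ we may suppose that $y_0\ge0$. We write $x^{(n)}$ for the $n$-fold product of $x$, with $x^{(0)}=y_0$.

The state space $S=\{1,\dots,K\}$, the action space $A$ and the cost space $E\subset B$ are finite. If action $a$ is used in state $X_n=i$, then $(X_{n+1},Y_{n+1})=(j,y)$ with probability $p^a(j,y|i)$. We call $(j,y)$ an *outcome* of $(i,a)$ if this probability is positive, and $p_0$ denotes the least positive transition probability. The target satisfies $p^a(K,y_0|K)=1$ for all $a$.

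Put $S_B=S\times B$. For an initial pair $(i,\lambda)\in S_B$ let
$$\Lambda_0=\lambda,\qquad \Lambda_{n+1}=\Lambda_n\circ Y_{n+1},\qquad \Lambda=\lim_n\Lambda_n\in[0,\infty].$$
A policy $\pi$ may randomize and may use the initial pair and all past states, actions and costs. A *stationary* policy is a map $\delta:S_B\to A$, and a *memoryless* policy is a map $\sigma:S\to A$. From a given initial pair there are finitely many histories of each length, so no measurability assumption is needed. Define
$$F^\pi(i,\lambda)=\mathbb E^\pi_{(i,\lambda)}[\Lambda],\qquad F^*=\inf_\pi F^\pi .$$
A policy is optimal if $F^\pi=F^*$. We call $F^*$ finite if it is finite on all of $S_B$. With $0\cdot\infty=0$, let
$$T^aF(i,\lambda)=\sum_{j,y}p^a(j,y|i)F(j,\lambda\circ y),\qquad TF=\min_aT^aF,$$
and $T^\delta F(i,\lambda)=T^{\delta(i,\lambda)}F(i,\lambda)$. The optimality equation is $F=TF$. We put $I(i,\lambda)=\lambda$. Limits of functions are pointwise.

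Following [8], an *end component* is a nonempty set $R\subset S\times A$ such that all outcomes of its pairs lead to states of $R$ and connect these states strongly. Let $y_R$ be the largest cost among these outcomes, and put $b_R(\lambda)=\lim_n\lambda\circ y_R^{(n)}\in[0,\infty]$. This is the cost of staying in $R$ forever while using all its pairs.

Let $\mathcal F$ be the set of functions $F:S_B\to\mathbb R$ which are bounded on bounded sets, satisfy $F\ge I$, and obey the boundary condition
$$F(i,\lambda)\le b_R(\lambda)\quad\text{for every end component }R\text{, every state }i\text{ of }R\text{ and every }\lambda. \tag{2.1}$$
If every stationary policy reaches the target, as in [15], then $K$ is the only state of any end component, and (2.1) reduces to $F(K,\lambda)=\lambda$. In general some further condition is needed, since at any other cost-free absorbing state the optimality equation imposes no restriction.

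Let $c=\max E$ and $c_n=c^{(n)}$. If $(c_n)$ is bounded, we set $\phi=0$. Otherwise we set
$$N(x)=\max\{n\ge0:c_n\le x\},\qquad \phi(x)=\lim_n N(x^{(n)})/n .$$
Lemma 3.1 shows that the limit exists and turns $\circ$ into addition. We call $\phi$ the *weight*. For $c>y_0$ it equals $x/c$ in the additive case and $\log x/\log c$ in the multiplicative case. Put
$$W_n=\sum_{k=1}^n\phi(Y_k),\qquad W=\lim_nW_n,\qquad \nu_t=\inf\{n:W_n>t\}.$$
The laws of the sequence $(X_n,Y_n)$ that policies can produce do not depend on $\lambda$, so we omit $\lambda$ in statements about $W$. Define
$$u_i(s)=\inf_\pi\mathbb E_i^\pi[e^{sW}],\qquad \theta_i=\sup\{s>0:u_i(s)<\infty\},\qquad \theta=\min_i\theta_i,$$
where $\sup\emptyset=0$. We also use the matrices $Q^a(s)_{ij}=\sum_yp^a(j,y|i)e^{s\phi(y)}$. For memoryless $\sigma$, row $i$ of $Q^\sigma(s)$ is row $i$ of $Q^{\sigma(i)}(s)$.

If $0<\theta<\infty$, Lemma 3.5 shows that there is a unique integer $d\ge1$ for which
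$$h=\lim_{s\uparrow\theta}(\theta-s)^du(s)$$
is a finite nonzero vector. In this case we measure the growth of a nonnegative function by
$$\|F\|_t=\sup\{F(i,\lambda):i\in S,\ \phi(\lambda)\le t\}.$$
The letter $C$ denotes positive constants that do not depend on $n$, $t$ or $\pi$.

## 3. Optimal value and optimal policy

We begin with four preparatory lemmas.

**Lemma 3.1.**

(i) *The weight $\phi$ is finite and nondecreasing, $\phi(x\circ y)=\phi(x)+\phi(y)$, and $0\le\phi\le1$ on $E$. If $(c_n)$ is unbounded, then $\phi(c_n)=n$, and hence*
$$\phi(x)<n\ \Rightarrow\ x<c_n,\qquad \phi(x)>n\ \Rightarrow\ x>c_n. \tag{3.1}$$

(ii) *For $\lambda$ in a bounded set and for fixed $t$, the variables $\Lambda_n$ are bounded on $\{W_n\le t\}$ by one constant.*

**Proof.** Suppose that $(c_n)$ is unbounded. It is then strictly increasing, since $c_{n+1}=c_n$ would make it eventually constant. From $c_{N(x)}\le x<c_{N(x)+1}$ we get
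$$N(x)+N(y)\le N(x\circ y)\le N(x)+N(y)+2 .$$
Thus $N(x^{(n)})$ is superadditive in $n$ and at most $n(N(x)+2)$. So $\phi(x)$ exists and is finite. Clearly $\phi$ is nondecreasing and $\phi(c_n)=n$.

If $x\circ y\le y\circ x$, interchanging adjacent factors gives
$$x^{(n)}\circ y^{(n)}\le(x\circ y)^{(n)}\le y^{(n)}\circ x^{(n)}.$$
Otherwise the reverse inequalities hold. At both ends $N$ differs from $N(x^{(n)})+N(y^{(n)})$ by at most $2$. This proves additivity, and (ii) follows from (3.1).

If $(c_n)$ is bounded, only (ii) with unbounded $B$ needs proof. Choose $M\in B$ above all $c_n$ and all the given $\lambda$. Then $\Lambda_n\le M\circ M$. □

The next lemma is standard [3, 18].

**Lemma 3.2.**

(i) *We have $T^nI\uparrow F^*=TF^*$, and $F^*$ is nondecreasing in $\lambda$. For stationary $\delta$ we have $(T^\delta)^nI\uparrow F^\delta=T^\delta F^\delta$. If $T^\delta F^*=F^*$, then $\delta$ is optimal.*

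(ii) *For each $s>0$ we have $u(s)=\min_aQ^a(s)u(s)$, and one memoryless policy attains all the $u_i(s)$.*

**Proof.** Since $T$ is monotone and $TI\ge I$, the functions $T^nI$ increase to a limit $G$, which is nondecreasing in $\lambda$. Only finite sums and minima occur in $T$, so $G=TG$. Induction gives $\mathbb E^\pi[\Lambda_n]\ge T^nI$ and $\mathbb E^\delta[\Lambda_n]=(T^\delta)^nI$. Monotone convergence yields $F^*\ge G$ and the formula for $F^\delta$.

Choose $\delta$ with $T^\delta G=G$. Then $(T^\delta)^nI\le G$, so $F^*\le F^\delta\le G$. This proves (i). The same argument, applied to $e^{sW_n}$ and the map $v\mapsto\min_aQ^a(s)v$, proves (ii). □

Let $S^0$ be the set of states of end components $R$ with $\phi(y_R)=0$. On $S^0$ we have $u_i\equiv1$. If $\phi(y_R)>0$, then $b_R=\infty$, so (2.1) restricts $F$ only on $S^0$.

**Lemma 3.3.**

(i) *$T$ maps $\mathcal F$ into itself. If $F^*$ is finite, then $F^*\in\mathcal F$.*

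(ii) *Under every policy, $F(X_n,\Lambda_n)\to\Lambda$ almost surely for each $F\in\mathcal F$. Almost surely on $\{W<\infty\}$, we have $X_n\in S^0$ for all large $n$.*

(iii) *Let $F\in\mathcal F$ satisfy $F\le TF$. Let $\nu$ be a stopping time such that $\sup_nW_{n\wedge\nu}$ is bounded under $\pi$. Then*
$$F(i,\lambda)\le\mathbb E^\pi_{(i,\lambda)}[\Lambda;\nu=\infty]+\mathbb E^\pi_{(i,\lambda)}[F(X_\nu,\Lambda_\nu);\nu<\infty]. \tag{3.2}$$
*Equality holds if $\pi=\delta$ is stationary and $T^\delta F=F$.*

**Proof.** (i) If $(i,a)\in R$, each outcome $(j,y)$ satisfies $F(j,\lambda\circ y)\le b_R(\lambda\circ y)\le b_R(\lambda)$. Hence $TF$ satisfies (2.1). Also $TF\ge I$, and $TF$ is bounded on bounded sets by Lemma 3.1(ii).

Since $I\in\mathcal F$, the limit $F^*$ satisfies (2.1). If finite, it is bounded on bounded sets: use monotonicity when $B$ is unbounded, and $F^*\le\sup B$ otherwise.

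(ii) By the conditional Borel–Cantelli lemma, almost surely every outcome of a pair used infinitely often occurs infinitely often. These pairs therefore form an end component $R$. For large $n$, all later costs are at most $y_R$ and infinitely many equal $y_R$. Thus $\Lambda=b_R(\Lambda_n)$, and $\Lambda_n\le F(X_n,\Lambda_n)\le\Lambda$. If $W<\infty$, then $\phi(y_R)=0$.

(iii) The process $F(X_{n\wedge\nu},\Lambda_{n\wedge\nu})$ is a submartingale, and a martingale in the last case. It is bounded by Lemma 3.1(ii). Let $n\to\infty$ and use (ii). □

Define the worst-case weights by $w_0=0$ and
$$w_{n+1}(i)=\min_a\max\{\phi(y)+w_n(j):(j,y)\text{ is an outcome of }(i,a)\}.$$
They increase to a limit $w:S\to[0,\infty]$, which is a fixed point of this recursion. Let $\sigma_\infty$ be a memoryless policy attaining the minimum for $w$. Under $\sigma_\infty$ the sequence $W_n+w(X_n)$ is nonincreasing, so $W\le w(X_0)$.

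**Lemma 3.4.**

(i) *$\mathbb P_i^\pi(W_n\ge w_n(i))\ge p_0^n$ for every $\pi$.*

(ii) *The conditions $\theta_i=\infty$, $w(i)<\infty$ and $w(i)\le K$ are equivalent. For any $\lambda$, they hold if and only if some policy makes $\Lambda$ almost surely bounded from $(i,\lambda)$, and then $\sigma_\infty$ does so.*

(iii) *If $F^*$ is finite, then $\theta>0$.*

**Proof.** (i) Every action at $i$ has an outcome with $\phi(y)+w_{n-1}(j)\ge w_n(i)$. Use induction on $n$.

(ii) If $w(i)<\infty$, then $\Lambda$ is bounded under $\sigma_\infty$ by Lemma 3.1(ii). If $\Lambda$ is bounded under some policy, then so is $W$, and $\theta_i=\infty$.

Now let $\theta_i=\infty$. By Lemma 3.2(ii), one of the finitely many memoryless policies has $\mathbb E_i^\sigma[e^{sW}]<\infty$ for all $s$. No cycle accessible from $i$ under $\sigma$ has positive weight, because the probability of traversing it $n$ times is at least exponential in $n$. Hence every step of positive weight leaves a communicating class, and $W\le K$. By (i), $w(i)\le K$.

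(iii) Under an optimal policy $W<\infty$ almost surely. So $S^0$ is accessible from every state by Lemma 3.3(ii). Outside $S^0$, choose an action that can decrease the graph distance to $S^0$. On $S^0$, choose an action of an end component with $\phi(y_R)=0$. The hitting time of $S^0$ then has a geometrically bounded tail, and it bounds $W$. □

We next show that a memoryless policy minimizes all tail probabilities of $W$ up to a constant factor. Put $S(\eta)=\{j:\theta_j\ge\eta\}$.

**Lemma 3.5.** *Suppose that $\theta>0$, and let $\eta<\infty$ be one of the numbers $\theta_i$. There is a memoryless policy $\sigma_\eta$ with the following properties.*

(i) *The set $S(\eta)$ is closed under $\sigma_\eta$, and $\sigma_\eta$ attains $u(s)$ for all $s<\eta$ close to $\eta$.*

(ii) *If $\theta_j>\eta$, then $\mathbb E_j^{\sigma_\eta}[e^{sW}]<\infty$ for some $s>\eta$.*

(iii) *If $\theta_i=\eta$, there is an integer $d_i\ge1$ such that $(\eta-s)^{d_i}u_i(s)$ has a finite positive limit as $s\uparrow\eta$. With $\psi_i(t)=(1+t^+)^{d_i-1}e^{-\eta t^+}$, we have for all real $t$ and all $\pi$*
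$$\mathbb P_i^\pi(W>t)\ge C^{-1}\psi_i(t),\qquad \mathbb P_i^{\sigma_\eta}(W>t)\le C\psi_i(t). \tag{3.3}$$

**Proof.** *Step 1: choice of the policy.* Let $\sigma$ be memoryless, and suppose that $u_j^\sigma(s)=\mathbb E_j^\sigma[e^{sW}]$ is finite for some $s>0$. The recurrent classes accessible from $j$ carry no weight, so $u^\sigma=1$ there. On the accessible transient states, $u^\sigma=Q^\sigma(s)u^\sigma$ is a linear system with entire coefficients, nonsingular at $s=0$. Hence $u_j^\sigma$ extends meromorphically to $\mathbb C$.

By Landau's theorem [19, Chapter II], a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point. So the abscissa of $u_j^\sigma$, if finite, is a pole.

On a small interval $(\eta-\varepsilon,\eta)$, each of the finitely many functions $u_j^\sigma$ is either infinite or the restriction of a meromorphic function on $\mathbb C$. After shrinking the interval, their order is constant on it. By Lemma 3.2(ii), one policy $\sigma=\sigma_\eta$ attains $u(s)$ throughout the interval. We may also suppose that there $u_j(s)<\infty$ exactly for $j\in S(\eta)$. This proves (i).

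If $\theta_j>\eta$, then $u_j^\sigma$ stays bounded as $s\uparrow\eta$, so its abscissa exceeds $\eta$. This proves (ii). If $\theta_i=\eta$, the abscissa of $u_i^\sigma$ equals $\eta$, and we let $d_i$ be the order of the pole.

*Step 2: a polynomial inequality.* For a meromorphic function $f$ with principal part $\sum_k\alpha_k(\eta-s)^{-k}$ at $\eta$, put
$$[f](t)=\sum_k\alpha_k\frac{t^{k-1}}{(k-1)!}.$$
This is the coefficient of $(\eta-s)^{-1}$ in $f(s)e^{(\eta-s)t}$. Hence $[e^{sx}f](t)=e^{\eta x}[f](t-x)$. If $f\ge0$ just to the left of $\eta$, then $[f](t)\ge0$ for large $t$.

For $j\in S(\eta)$ put $q_j=[u_j^\sigma]$. This polynomial is zero if $\theta_j>\eta$. Otherwise it has degree $d_j-1$ and a positive leading coefficient. Apply the preceding remarks to $f=(Q^a(s)u^\sigma(s))_j-u_j^\sigma(s)$. We obtain $t_0\ge1$ such that
$$q_j(t)\le\sum_{k,y}p^a(k,y|j)\,e^{\eta\phi(y)}q_k(t-\phi(y)),\qquad t\ge t_0, \tag{3.4}$$
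whenever all outcomes of $(j,a)$ lie in $S(\eta)$. Equality holds for $a=\sigma(j)$. We take $t_0$ so large that every nonzero $q_j$ is positive and nondecreasing on $[t_0-1,\infty)$.

*Step 3: the lower bound.* We use induction on $\eta$, in increasing order. Put $g_j(t)=e^{-\eta t}q_j(t)$ for $j\in S(\eta)$. For $k\notin S(\eta)$ put $g_k(t)=e^{-\eta't}$, where $\eta'$ is the largest of the numbers $\theta_l$ below $\eta$. By the induction hypothesis, $g_k(t)\le C\,\mathbb P_k^\pi(W>t)$ for such $k$ and $t\ge0$.

After enlarging $t_0$, we have
$$g_j(t)\le\sum_{k,y}p^a(k,y|j)g_k(t-\phi(y))\qquad(j\in S(\eta),\ a\in A,\ t\ge t_0).$$
This is (3.4) if all outcomes lie in $S(\eta)$, and otherwise it follows from $\eta'<\eta$.

Fix $t\ge0$, and let $\nu$ be the first time at which $W_n>t$ or $X_n\notin S(\eta)$. Under every policy, $M_n=g_{X_n}(t_0+t-W_n)$ stopped at $\nu$ is a bounded submartingale. There are three cases.

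- If $\nu=\infty$, then $M_n$ is eventually zero by Lemma 3.3(ii).
- If $\nu<\infty$ and $W_\nu>t$, then $M_\nu\le C$ and $W>t$.
- If $\nu<\infty$ and $W_\nu\le t$, then $X_\nu\notin S(\eta)$. So $M_\nu$ is at most $C$ times the conditional probability of $\{W>t\}$ given the history up to $\nu$.

Therefore $g_i(t_0+t)\le C\,\mathbb P_i^\pi(W>t)$. This gives the lower bound for $t\ge0$. For $t<0$ both bounds in (3.3) are trivial.

*Step 4: the upper bound.* We use the Fejér kernel, as in the proof of the Wiener–Ikehara theorem [19]. Let $\mu(dx)=e^{\eta x}\mathbb P_i^\sigma(W\in dx)$. For $\operatorname{Re}z>0$,
$$\Delta(z)=\int_{[0,\infty)}e^{-zx}\bigl(\mu(dx)-q_i(x)\,dx\bigr)$$
equals $u_i^\sigma(\eta-z)$ minus its principal part at $z=0$. So $\Delta$ is bounded for $|z|\le2\varepsilon$, for some $\varepsilon\in(0,1]$.

The kernel $\chi(x)=\int_{-\varepsilon}^{\varepsilon}(1-|v|/\varepsilon)e^{\mathrm ivx}dv$ is nonnegative and integrable, and it is at least $\varepsilon/2$ on $[-1,1]$. For $t\ge1/\varepsilon$, Fubini's theorem gives
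$$\int_{[0,\infty)}\chi(t-x)e^{-x/t}\bigl(\mu(dx)-q_i(x)dx\bigr)=\int_{-\varepsilon}^{\varepsilon}\Bigl(1-\frac{|v|}{\varepsilon}\Bigr)e^{\mathrm ivt}\Delta\Bigl(\frac1t+\mathrm iv\Bigr)dv=O(1).$$
Since $\sup_{x\ge0}e^{-x/t}|q_i(x)|=O(t^{d_i-1})$, it follows that $\mu[t,t+1]=O(t^{d_i-1})$. Finally,
$$\mathbb P_i^\sigma(W>t)\le\sum_{n\ge0}e^{-\eta(t+n)}\mu[t+n,t+n+1]=O(\psi_i(t)).\qquad\square$$

When $0<\theta<\infty$, put $S^*=\{i:\theta_i=\theta\}$. Then $d=\max_{i\in S^*}d_i$, and we fix $i^*\in S^*$ with $d_{i^*}=d$.

**Theorem 3.1.**

(i) *$F^*$ is finite if and only if either $\theta=\infty$, or $0<\theta<\infty$ and*
$$\sum_{n\ge1}c_n\,n^{d-1}e^{-\theta n}<\infty. \tag{3.5}$$

(ii) *If $\theta>0$ and $\theta_i=\eta<\infty$, then $F^{\sigma_\eta}(i,\lambda)\le CF^*(i,\lambda)$ with $C$ independent of $\lambda$.*

(iii) *If $F^*$ is finite and $\theta<\infty$, then $\|F^*\|_t\le\|F^{\sigma_\theta}\|_t=o(e^{\theta t})$.*

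**Proof.** Lemma 3.4 settles the cases $\theta=0$ and $\theta=\infty$. Let $0<\theta<\infty$, so that $c_n\to\infty$. For $c_n\le x<c_{n+1}$, (3.1) gives
$$\{\phi(\lambda)+W>n+1\}\subset\{\Lambda>x\}\subset\{\phi(\lambda)+W>n-1\}.$$
For $\theta_i=\eta<\infty$ put
$$\Psi_i(t)=y_0+\sum_{n\ge0}(c_{n+1}-c_n)\psi_i(n-t).$$
A unit shift changes $\psi_i$ by at most a constant factor. Integrating over $x$ and using (3.3), we get
$$C^{-1}\Psi_i(\phi(\lambda))\le F^*(i,\lambda)\le F^{\sigma_\eta}(i,\lambda)\le C\Psi_i(\phi(\lambda)).$$
This proves (ii).

By Lemma 3.5, $\mathbb P_j^{\sigma_\theta}(W>t)\le C\psi_{i^*}(t)$ for every $j\in S$. Hence $F^{\sigma_\theta}(j,\lambda)\le C\Psi_{i^*}(\phi(\lambda))$ for every $j$.

The sum $\sum_{k>n}\psi_{i^*}(k)$ lies between two constant multiples of $\psi_{i^*}(n)$. Interchanging sums therefore shows that $\Psi_{i^*}(0)<\infty$ is equivalent to (3.5). So (3.5) is necessary. If it holds, then for $t\ge0$
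$$e^{-\theta t}\Psi_{i^*}(t)\le e^{-\theta t}c_{\lceil t\rceil}+\sum_{n\ge t}c_{n+1}(1+n)^{d-1}e^{-\theta n}.$$
The right side is bounded and tends to zero. This proves sufficiency and (iii). □

The following comparison lemma is the key to uniqueness. An optimal policy may have a much heavier tail than $\sigma_\theta$, so we first bound a subsolution by means of the policies $\sigma_\eta$ and only then follow an optimal one.

**Lemma 3.6.** *Suppose that $F^*$ is finite. Let $F\in\mathcal F$ satisfy $F\le TF$ and, if $\theta<\infty$,*
$$\liminf_{t\to\infty}e^{-\theta t}\|F\|_t=0. \tag{3.6}$$
*Then $F\le F^*$.*

**Proof.** *Step 1: states with $\theta_j<\infty$.* Let $\eta$ and $\sigma=\sigma_\eta$ be as in Lemma 3.5. We show that $F\le F^\sigma$ on $S(\eta)\times B$ by induction over the communicating classes of $\sigma$. Let $J\subset S(\eta)$ be a class, and assume the claim for all states outside $J$ that are accessible from $J$. Let $\zeta$ be the exit time from $J$.

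For $s<\eta$ close to $\eta$, the block $Q_J^\sigma(s)$ satisfies $Q_J^\sigma(s)u_J(s)\le u_J(s)$, where $u_J(s)$ is finite and positive. Its spectral radius is thus at most $1$, and by continuity the same holds at $s=\eta$. The Perron–Frobenius theorem gives a positive vector $\xi$ with $Q_J^\sigma(\eta)\xi\le\xi$. So $\xi_{X_n}e^{\eta W_n}1_{\{n<\zeta\}}$ is a supermartingale, and $\mathbb P_i^\sigma(\nu_t<\zeta)\le Ce^{-\eta t}$ for $i\in J$.

Apply (3.2) with $\pi=\sigma$ and $\nu=\zeta\wedge\nu_t$. The induction hypothesis and the strong Markov property give
$$F(i,\lambda)\le F^\sigma(i,\lambda)+Ce^{-\eta t}\|F\|_{\phi(\lambda)+t+1}.$$
As $\eta\ge\theta$, the claim follows from (3.6). By Theorem 3.1(ii), $F(j,\cdot)\le CF^*(j,\cdot)$ whenever $\theta_j<\infty$.

*Step 2: states with $\theta_j=\infty$.* Here $w(j)\le K$. Call an action *risky* at $j$ if it has an outcome $(k,y)$ with $\phi(y)+w(k)>w(j)$. Risky actions exist only if $(c_n)$ is unbounded. Choose $m$ so large that each of these finitely many strict inequalities remains true with $w_m(k)$ in place of $w(k)$.

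Let $\delta$ be an optimal stationary policy, and suppose that $\delta(j,\lambda)$ is risky at $j$. Put
$$M=\sup\{x\in B:\phi(x)\le\phi(\lambda)+w(j)\}.$$
By (3.2) with $\pi=\sigma_\infty$ and $\nu=\infty$, we have $F(j,\lambda)\le M$. By Lemma 3.4(i), the event $\{W_{m+1}>w(j)\}$ has probability at least $p_0^{m+1}$ under $\delta$. On this event $\Lambda\ge M$, because $\phi$ is nondecreasing. Hence $F(j,\lambda)\le p_0^{-m-1}F^*(j,\lambda)$.

*Step 3: conclusion.* We have shown that $F\le CF^*$ on
$$\Gamma=\{(j,\lambda):\theta_j<\infty,\ \text{or }\delta(j,\lambda)\text{ is risky at }j\}.$$
Let $t\ge0$, and let $\nu$ be the first $n\ge\nu_t$ with $(X_n,\Lambda_n)\in\Gamma$. Under $\delta$, for $\nu_t\le n<\nu$, we have $w(X_n)\le K$ and
$$W_{n+1}+w(X_{n+1})\le W_n+w(X_n).$$
Thus $W_{n\wedge\nu}\le t+1+K$ for all $n$. By (3.2) and the strong Markov property,
$$F(i,\lambda)\le F^*(i,\lambda)+C\,\mathbb E^\delta[F^*(X_\nu,\Lambda_\nu);\nu<\infty]\le F^*(i,\lambda)+C\,\mathbb E^\delta[\Lambda;W>t].$$
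The last term tends to zero as $t\to\infty$, since $\Lambda$ is integrable and $W<\infty$ almost surely. □

We can now prove the main theorem.

**Theorem 3.2.** *Suppose that $F^*$ is finite.*

(i) *$F^*=\lim_nT^nI$ belongs to $\mathcal F$ and solves $F=TF$. There is a Borel measurable optimal stationary policy.*

(ii) *If $\theta=\infty$, then $F^*$ is the only solution in $\mathcal F$. If $\theta<\infty$, it is the only solution in $\mathcal F$ satisfying (3.6).*

(iii) *If $\theta<\infty$, then for every $\kappa\ge0$ there is a solution $F_\kappa\in\mathcal F$, nondecreasing in $\lambda$, such that*
$$\lim_{\lambda\to\infty}e^{-\theta\phi(\lambda)}F_\kappa(i,\lambda)=\kappa h_i\qquad(i\in S).$$
*These solutions are distinct, and $F_0=F^*$.*

(iv) *The solution in $\mathcal F$ is unique if and only if some policy makes $\Lambda$ almost surely bounded from each initial pair.*

**Proof.** (i) Use Lemmas 3.2 and 3.3(i). The functions $T^aF^*(i,\cdot)$ are monotone, so choosing the first minimizing action in a fixed order gives a Borel rule.

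(ii) Every solution $F\in\mathcal F$ satisfies $F=T^nF\ge T^nI$, so $F\ge F^*$. Lemma 3.6 gives the reverse inequality. When $\theta<\infty$, $F^*$ itself satisfies (3.6) by Theorem 3.1(iii).

(iii) Put $\sigma=\sigma_\theta$. For $s<\theta$ close to $\theta$ we have $Q^\sigma(s)u(s)=u(s)\le Q^a(s)u(s)$. Multiplying by $(\theta-s)^d$ and letting $s\uparrow\theta$ gives $Q^\sigma(\theta)h=h\le Q^a(\theta)h$. Hence $H(i,\lambda)=h_ie^{\theta\phi(\lambda)}$ satisfies
$$T^\sigma H=H\le T^aH\qquad(a\in A).$$
Since $h=0$ on $S^0$, the function $G=F^*+\kappa H$ lies in $\mathcal F$. Moreover,
$$G\le TG,\qquad T(F^\sigma+\kappa H)\le F^\sigma+\kappa H.$$
So $T^nG$ increases to a solution $F_\kappa$, nondecreasing in $\lambda$, with
$$F^*+\kappa H\le F_\kappa\le F^\sigma+\kappa H.$$
Lemma 3.3(i) and Theorem 3.1(iii) show that $F_\kappa\in\mathcal F$ and give the stated limit. The solutions are distinct because $h\ne0$.

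(iv) Combine (ii), (iii) and Lemma 3.4(ii). □

Value iteration was considered in [15, Theorem 3.3] for initial functions below $F^*$. The next theorem determines how far above $F^*$ one may start.

**Theorem 3.3.** *Suppose that $F^*$ is finite.*

(i) *If $\theta=\infty$, then $T^nG\to F^*$ for every $G\in\mathcal F$.*

(ii) *If $\theta<\infty$, then $T^nG\to F^*$ for every $G\in\mathcal F$ such that $\|(G-LF^*)^+\|_t=o(t^{1-d}e^{\theta t})$ for some constant $L\ge1$.*

(iii) *If $\theta<\infty$, there is $G\in\mathcal F$ with $G\ge F^*$ and $\|G-F^*\|_t=O(t^{1-d}e^{\theta t})$ for which $T^nG$ does not converge to $F^*$.*

**Proof.** For $G\in\mathcal F$ we have $\liminf_nT^nG\ge F^*$. The function $\bar G=\limsup_nT^nG$ satisfies (2.1) and $I\le\bar G\le T\bar G$. By Lemma 3.6, convergence follows once $\bar G$ is bounded on bounded sets and, if $\theta<\infty$, satisfies (3.6).

(i) We have $T^nG\le\mathbb E^{\sigma_\infty}[G(X_n,\Lambda_n)]$. By Lemma 3.1(ii), the right side is bounded on bounded sets, uniformly in $n$.

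(ii) Fix an initial pair $(i,\lambda)$ and use $\sigma=\sigma_\theta$. With $D=(G-LF^\sigma)^+$, we have
$$T^nG(i,\lambda)\le LF^\sigma(i,\lambda)+\mathbb E[D(X_n,\Lambda_n)].$$
By Theorem 3.1(iii), it suffices to show that the last term tends to zero.

A recurrent class of $\sigma$ determines an end component $R$, and on this class $F^\sigma=b_R\ge G$. Hence $D(X_n,\Lambda_n)$ vanishes off the event $U_n$ that $X_n$ is transient. We have $\mathbb P(U_n)\le C\gamma^n$ for some $\gamma<1$. Choose $\varepsilon>0$ with $\gamma e^{\theta\varepsilon}<1$. Separating the cases $W_n\le\varepsilon n$ and $W_n>\varepsilon n$, we obtain
$$\mathbb E[D(X_n,\Lambda_n)]\le C(\gamma e^{\theta\varepsilon})^n+o(n^{1-d})\,\mathbb E[e^{\theta W_n};U_n].$$

It remains to show that the last expectation is $O(n^{d-1})$. Put $\beta_n=\mathbb E[e^{\theta W_n};X_n\in S^*]$. Since $W_n\le n$, the equality case of (3.4) with $\eta=\theta$ gives
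$$q_i(t_0+n)=\mathbb E[e^{\theta W_n}q_{X_n}(t_0+n-W_n)]\ge C^{-1}\beta_n.$$
So $\beta_n=O(n^{d-1})$. For $j\notin S^*$, Lemma 3.5(ii) and Hölder's inequality give $\mathbb E_j^\sigma[e^{\theta W_n};U_n]\le C\gamma_1^n$ with $\gamma_1<1$. Splitting at the first time outside $S^*$ now yields
$$\mathbb E[e^{\theta W_n};U_n]\le\beta_n+C\gamma_1^n+C\sum_{k=1}^n\beta_{k-1}\gamma_1^{n-k}=O(n^{d-1}).$$

(iii) Let $D(j,\lambda)=(1+\phi(\lambda))^{1-d}e^{\theta\phi(\lambda)}$ for $j\in S^*$, and let $D=0$ elsewhere. Since $S^*\cap S^0=\emptyset$, the function $G=F^*+D$ belongs to $\mathcal F$. The operator $T$ is superadditive and $W_n\le n$, so
$$(T^nG-F^*)(i^*,y_0)\ge T^nD(i^*,y_0)\ge(1+n)^{1-d}\inf_\pi\mathbb E_{i^*}^\pi[e^{\theta W_n};X_n\in S^*]. \tag{3.7}$$

Put $r_j(x)=q_j(t_0+x^+)$, again with $\eta=\theta$. By the monotonicity of the $q_j$, inequality (3.4) holds for the functions $r_j$ at every real argument and for every action. Thus $e^{\theta W_k}r_{X_k}(\varepsilon n-W_k)$ is a submartingale in $k$ under every policy. It vanishes at the exit time $\zeta$ from $S^*$. Stopping at $n\wedge\zeta$ gives, for $0<\varepsilon<1$,
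$$q_{i^*}(t_0+\varepsilon n)\le C\,\mathbb E_{i^*}^\pi[e^{\theta W_n};X_n\in S^*]+Cn^{d-1}e^{\theta\varepsilon n}\,\mathbb P_{i^*}^\pi(\zeta>n,\ W_n\le\varepsilon n).$$

Since $w=\infty$ on $S^*$, there is $m$ with $w_m\ge1$ on $S^*$. By Lemma 3.4(i), there is $\gamma_2<1$ with $\mathbb E_j^\pi[e^{-W_m}]\le\gamma_2$ for all $j\in S^*$ and all $\pi$. Conditioning every $m$ steps bounds the last probability by $e^{\varepsilon n}\gamma_2^{\lfloor n/m\rfloor}$. For small $\varepsilon$, the last term therefore tends to zero uniformly in $\pi$. As $q_{i^*}$ has degree $d-1$, the right side of (3.7) has a positive lower limit. □

Under an irreducibility assumption, Theorem 3.2(iii) accounts for all nondecreasing solutions.

**Theorem 3.4.** *Suppose that $F^*$ is finite and $K\ge2$. Assume that under every memoryless policy*

(a) *$S'=S\setminus\{K\}$ is a single transient communicating class;*

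(b) *for each state of $S'$, the weights of the closed paths through it generate a dense subgroup of $\mathbb R$.*

*Then $\theta<\infty$, and the solutions of $F=TF$ in $\mathcal F$ that are nondecreasing in $\lambda$ are exactly the functions $F_\kappa$, $\kappa\ge0$.*

**Proof.** The policy $\sigma_\infty$ has a cycle of positive weight, so $\theta<\infty$. Put $\sigma=\sigma_\theta$. Since $h=Q^\sigma(\theta)h\ne0$ and $h_K=0$, assumption (a) gives $h>0$ on $S'$.

Let $F\in\mathcal F$ be a nondecreasing solution, and choose $\delta$ with $T^\delta F=F$. With $H$ as in the proof of Theorem 3.2, put $f=F/H$ on $S'\times B$. Let $B_t=\{x\in B:t<\phi(x)\le t+1\}$. For $\beta\ge0$ we claim that
$$f\ge\beta\text{ on }S'\times B_t\quad\Longrightarrow\quad f(i,\lambda)\ge\beta\text{ whenever }\phi(\lambda)\le t. \tag{3.8}$$
Indeed, stop $(F-\beta H)(X_n,\Lambda_n)$ when $\phi(\Lambda_n)$ first exceeds $t$. Under $\delta$ this is a bounded supermartingale. Its limit is nonnegative, by the hypothesis in (3.8), Lemma 3.3(ii) and the fact that $H=0$ on $S^0$.

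We next show that $f$ is bounded. If $(j,y)$ is an outcome of $(i,\delta(i,\lambda))$, then $F(i,\lambda)\ge p_0F(j,\lambda)$. Applying (a) to the memoryless policy $\delta(\cdot,\lambda)$ gives $F(i,\lambda)\ge p_0^KF(j,\lambda)$ for all $i,j\in S'$. Hence $f\ge C^{-1}f(j,\lambda)$ on $S'\times B_{\phi(\lambda)}$, with $C$ independent of $\lambda$. By (3.8), $f(j,\lambda)\le Cf(1,y_0)$.

Let $\kappa=\limsup_{\lambda\to\infty}\max_{j\in S'}f(j,\lambda)$. Note that $F(K,\lambda)=\lambda=o(e^{\theta\phi(\lambda)})$ by Theorem 3.1(iii). If $\kappa=0$, Theorem 3.2(ii) gives $F=F_0$. Suppose that $\kappa>0$, and choose $i$ and $\lambda_k\to\infty$ with $f(i,\lambda_k)\to\kappa$. From $F\le T^\sigma F$ we get, as $\lambda\to\infty$,
$$f(i,\lambda)\le\sum_{j\in S',\,y}\frac{p^{\sigma(i)}(j,y|i)e^{\theta\phi(y)}h_j}{h_i}\,f(j,\lambda\circ y)+o(1).$$
The coefficients sum to $1$. So $f(j,\lambda_k\circ y)\to\kappa$ for each term with a positive coefficient. Repeating the argument, $f(j,\lambda_k\circ z)\to\kappa$ whenever $z$ is the accumulated cost of a fixed $\sigma$-path from $i$ to $j\in S'$.

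Let $0<\varepsilon<1$. By (b), two closed $\sigma$-paths through $i$ have weights $v<v'<v+\varepsilon$. The numbers $(n-l)v+lv'$, $0\le l\le n$, meet every sufficiently remote open interval of length $\varepsilon$. By compactness, there are $t\ge0$ and finitely many $\sigma$-paths from $i$ with the following property: for each $j\in S'$ and $x\in[t,t+1]$, one of them ends at $j$ and has weight in $(x-\varepsilon,x)$. Since $F$ is nondecreasing,
$$f\ge(1-\varepsilon)e^{-\theta\varepsilon}\kappa\quad\text{on }S'\times B_{\phi(\lambda_k)+t}$$
for all large $k$. Applying (3.8) and letting $\varepsilon\to0$, we get $f\ge\kappa$ everywhere. Thus $f\to\kappa$, and $F/F_\kappa\to1$ in every state as $\lambda\to\infty$.

Finally, apply (3.2) to $F_\kappa$ with $\pi=\delta$ and $\nu=\nu_t$, and compare it with the corresponding equality for $F$. For large $t$ this gives $F_\kappa\le(1+\varepsilon)F$. Exchanging the roles of the two solutions and letting $\varepsilon\to0$ proves $F=F_\kappa$. □

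## 4. Policy iteration method

Consider the following procedure.

(i) Start from a stationary policy $\delta_0$.

(ii) Given $\delta_n$, evaluate $F^{\delta_n}=\lim_k(T^{\delta_n})^kI$.

(iii) Choose $\delta_{n+1}$ with $T^{\delta_{n+1}}F^{\delta_n}=TF^{\delta_n}$, and repeat.

Lemma 3.6 gives convergence without the transience and boundedness assumptions of [15, Theorem 4.1], provided that the first policy is suitably chosen.

**Theorem 4.1.** *Suppose that $F^*$ is finite. Call $\delta_0$ admissible if $F^{\delta_0}\in\mathcal F$ and, when $\theta<\infty$, $F^{\delta_0}$ satisfies (3.6).*

(i) *An admissible memoryless policy exists.*

(ii) *If $\delta_0$ is admissible, then $F^{\delta_n}\downarrow F^*$. If moreover $TF^{\delta_n}=F^{\delta_n}$ for some $n$, then $\delta_n$ is optimal.*

**Proof.** (i) Outside $S^0$ let $\delta_0=\sigma_\theta$. For $i\in S^0$, choose an end component $R$ through $i$ with the least $y_R$, call this cost $\bar y_i$, and choose $\delta_0(i)$ with $(i,\delta_0(i))\in R$. Every outcome $(j,y)$ then satisfies $j\in S^0$, $\bar y_j\le\bar y_i$ and $y\le\bar y_i$. So all costs paid from $i$ are at most $\bar y_i$, and $F^{\delta_0}$ satisfies (2.1).

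No weight is paid after reaching $S^0$. Hence $W$ is stochastically no larger under $\delta_0$ than under $\sigma_\theta$. The remaining conditions follow from the proof of Theorem 3.1(iii) if $\theta<\infty$, and from Lemma 3.1(ii) if $\theta=\infty$.

(ii) We have $T^{\delta_{n+1}}F^{\delta_n}=TF^{\delta_n}\le F^{\delta_n}$. Since $I\le F^{\delta_n}$, iterating $T^{\delta_{n+1}}$ gives
$$F^{\delta_{n+1}}\le TF^{\delta_n}\le F^{\delta_n}.$$
The limit $\tilde F$ satisfies $F^*\le\tilde F\le F^{\delta_0}$ and $\tilde F\le T\tilde F$. Lemma 3.6 gives $\tilde F=F^*$. The last assertion follows from Theorem 3.2(ii). □

## 5. Numerical examples

In the first example the critical rate is set by an action that is never optimal.

**Example 5.1.** Let $\circ$ be addition on $[0,\infty)$ and let $K=2$. In state $1$, action $a_1$ costs $1$ and stays there with probability $1/2$. Action $a_2$ costs $2$ and stays there with probability $1/16$. Then $F^*(1,\lambda)=\lambda+2$, and only $a_1$ is optimal. Here
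$$\phi(\lambda)=\lambda/2,\qquad\theta=\log16,\qquad d=1,\qquad e^{\theta\phi(\lambda)}=4^\lambda.$$
By Theorem 3.3, value iteration converges from $G(1,\lambda)=\lambda+2+3^\lambda$, $G(2,\lambda)=\lambda$. Under the optimal policy, however, $\mathbb E[(G-I)(X_n,\Lambda_n)]\ge(3/2)^n$. So the corresponding cost-to-go $G-I$ lies outside the classes of [3, 20].

Substitution shows that $F(1,\lambda)=\lambda+\frac{32}{15}+\kappa4^\lambda$ is a solution for every $\kappa\ge\frac1{15}$. So is $\lambda+\frac{32}{15}+4^{\lceil\lambda\rceil}$, which shows that assumption (b) of Theorem 3.4 cannot be omitted.

The second example separates the thresholds for uniqueness and for value iteration.

**Example 5.2.** Let $K=3$, with one action. From $i=1,2$ the process stays at $i$ or moves to $i+1$, each with probability $1/2$ and at cost $c$. For any operation with $c_n\to\infty$,
$$u_1(s)=\Bigl(\frac{e^s}{2-e^s}\Bigr)^2\quad(s<\log2),\qquad\theta=\log2,\qquad d=2.$$
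Thus $F^*$ is finite exactly when $\sum_nnc_n2^{-n}<\infty$.

Take addition with $c=1$. Let $G=F^*$, except that $G(2,\lambda)=F^*(2,\lambda)+2^\lambda/\sqrt{1+\lambda}$. Then $G$ satisfies the growth condition (3.6), and yet
$$T^nG(1,0)=F^*(1,0)+\frac{n}{\sqrt{1+n}}\to\infty.$$

The last example justifies the three differences from [15] mentioned in the introduction.

**Example 5.3.** In each case $K=2$, every policy reaches the target, and some policy has bounded cost.

(1) *Monotonicity of $\circ$ is needed.* Let $\alpha=10/3$. For integers $n\ge0$ put $V(n,0)=n$, and put $V(n,k)=4^n\alpha^k$ for integers $k\ge1$. The map $V$ is injective and increasing in each variable. On its range $B$ define
$$V(n,k)\circ V(n',k')=V(n+n',k+k').$$
This operation is associative, has unit $0$ and satisfies $x\circ y\ge\max(x,y)$, as required in [15].

Let $a_1$ cost $1$ and stay in state $1$ with probability $1/2$. Let $a_2$ cost $\alpha$ and go to the target. Put $F(1,\lambda)=\alpha\lambda$ at the nonintegers of $B$. At the integers, both $F(1,n)=n+2$ and $F(1,n)=n+2+2^n$ give locally bounded solutions of $F=TF$.

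(2) *Local boundedness is needed.* On $[0,\infty)$ let $x\circ y=x+y-xy$ if $x,y\le1$, and $x\circ y=\max(x,y)$ otherwise. Let the only action cost $1/2$ and stay in state $1$ with probability $1/2$. Put $D(1,\lambda)=1/(1-\lambda)$ for $\lambda<1$, and $D=0$ elsewhere. Then $TD=D$, so $F^*+D$ is a second finite measurable solution.

(3) *A left continuous optimal policy need not exist.* Let $\omega$ be smooth and supported in $[1,3/2]$, with $|\omega'|<1$, and let it change sign infinitely often as $x\uparrow3/2$. On $[0,\infty)$ put
$$U(x)=x+\omega(x),\qquad x\circ y=U\bigl(U^{-1}(x)+U^{-1}(y)\bigr).$$
Both actions lead directly to the target. Action $a_1$ costs $1$, and $a_2$ costs $0$ or $2$ with equal probabilities. For $0\le\lambda\le1/2$ their expected accumulated costs are $\lambda+1+\omega(\lambda+1)$ and $\lambda+1$. So no optimal rule is constant on a left neighbourhood of $\lambda=1/2$.
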